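# On the limit of implicit and relaxed Krasnoselskii–Mann type processes: an invariance principle for nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** May and Rabaoui suggested, on numerical evidence, that the limit of their implicit and relaxed Krasnoselskii–Mann process is independent of its parameters. We study this question for all one-step iterations, explicit or implicit, built from convex combinations and a nonexpansive mapping in a Hilbert space. To each iteration we attach a number $\kappa$, the ratio of a variance to a mean. Consider two iterations with constant coefficients, positive $\kappa$ and the same initial point. We prove that, after a linear change of time, they stay forever within a universal multiple of the initial residual of each other if and only if they have the same $\kappa$. For aperiodic iterations of this kind and mappings with a fixed point, we deduce upper and lower bounds for the worst-case distance between the limits, and we show that strong convergence from every initial point does not depend on the iteration. For the May–Rabaoui process with variable steps we obtain an explicit inequality. It shows that the implicit midpoint rule follows the continuous flow without the factor $\sqrt n$ of Chernoff's lemma. Exact independence of the limit fails already for nonnegative least squares in the plane.

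**Keywords:** Hilbert space, nonexpansive mapping, Krasnoselskii–Mann process, implicit midpoint rule, Chernoff's lemma

**MSC 2020 classification:** 47H09, 47H20, 47J25, 47J26

## 1 Introduction and main results

Throughout, $\mathcal H$ is a real Hilbert space and the first two of the following conditions are in force. The third is assumed only where we say so.

(H1) $C\subset\mathcal H$ is closed, convex and nonempty.

(H2) $T:C\to C$ satisfies $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$.

(H3) $\mathrm{Fix}(T)\neq\emptyset$.

We extend $T$ to $\mathcal H$ by composing it with the metric projection onto $C$. This preserves (H2) and $\mathrm{Fix}(T)$. We put $A=I-T$, and we denote by $r=\|x_0-Tx_0\|$ the residual of the initial point $x_0\in C$.

Answering a question of Xu [23], May and Rabaoui [15] studied the process
$$x_{n+1}=(1-t_n)x_n+t_nT\big((1-\lambda)x_n+\lambda x_{n+1}\big),\qquad\lambda\in[0,1].\tag{1.1}$$
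We always take $t_n\in(0,1]$ with $\lambda t_n<1$ and $\sum t_n=\infty$. The values $\lambda=0,\frac12,1$ give the Krasnoselskii–Mann iteration, the implicit midpoint rule of [2] and the proximal point algorithm.

**Theorem 1** ([15]). *Assume (H3), $t_n<1$ and $\sum t_n(1-t_n)/(1-\lambda t_n)^2=\infty$. Then the process (1.1) converges weakly to a fixed point of $T$.*

This theorem does not tell which fixed point is reached, a question that goes back at least to Lemaire [14]. The experiments in [15, Section 4.1] led the authors to suggest that the limit depends on $x_0$ alone, and not on $\lambda$ or $\{t_n\}$.

To examine this, one has to compare different processes over an infinite time interval. Put
$$m_n=\frac{t_n}{1-\lambda t_n},\qquad\tau_n=\sum_{k<n}m_k,$$
and let $u_1$ solve $u_1'=Tu_1-u_1$, $u_1(0)=x_0$. A tilde always marks a second process with the same initial point. The classical comparison estimates are the following (see [19] for a survey).

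**Theorem 2.** (a) (Chernoff [6], Miyadera and Oharu [16]) *We have $\|T^nx_0-u_1(n)\|\le r\sqrt n$.*

(b) (Kobayashi [12], Vigeral [22]) *If $\lambda=\tilde\lambda=1$ or $\lambda=\tilde\lambda=0$, then*
$$\|x_n-\tilde x_j\|^2\le r^2\Big((\tau_n-\tilde\tau_j)^2+\sum_{k<n}m_k^2+\sum_{k<j}\tilde m_k^2\Big).$$

These bounds give no information about the limits unless the steps are square summable. Bounds that are uniform in time are known for the proximal algorithm applied to a subdifferential [17], but $A$ need not be a subdifferential.

Our first main result shows that in a Hilbert space the contributions of the two processes can be subtracted instead of added. Put
$$\kappa_n=1+(2\lambda-1)m_n,\qquad V_n=\sum_{k<n}\kappa_km_k .$$
Let $x(\tau)$ be the piecewise affine function with nodes $x(\tau_n)=x_n$, and define
$$V(\tau)=V_n+\kappa_n(\tau-\tau_n)+(\tau-\tau_n)(\tau_{n+1}-\tau),\qquad\tau\in[\tau_n,\tau_{n+1}].$$
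We write $\operatorname{osc}$ for the maximum of a function minus its minimum.

**Theorem 3.** *Any two processes (1.1) with the same initial point satisfy, for every $n$,*
$$\|x_n-\tilde x(\tau_n)\|^2\le\frac{r^2}{2}\,\operatorname*{osc}_{[0,\tau_n]}(V-\tilde V).\tag{1.2}$$
*The same holds with $u_1$ in place of $\tilde x$ and $\tilde V(\tau)=\tau$. In particular, for $\lambda=\frac12$,*
$$\|x_n-u_1(\tau_n)\|\le\frac{r}{\sqrt8}\,\sup_k m_k\le\frac r{\sqrt2}\qquad\text{for every }n.\tag{1.3}$$
*If $\lambda=\tilde\lambda=\frac12$ and (H3) holds, both processes converge weakly and their limits are at distance at most $r$.*

For constant parameters, the right-hand side of (1.2) is bounded exactly when the two values of $\kappa_n$ agree. Our principal result extends this phenomenon to the following class of iterations.

**Definition 1.** A *scheme* consists of a nonnegative $J\times J$ matrix $P=(p_{il})$, with row sums at most $1$ and spectral radius less than $1$, and a nonnegative row vector $\pi\ne0$ with sum at most $1$. It maps $x\in C$ to the point $\Phi x\in C$ given by
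$$Y_i=x+\sum_{l=1}^Jp_{il}(TY_l-x)\quad(1\le i\le J),\qquad\Phi x=x+\sum_{l=1}^J\pi_l(TY_l-x).\tag{1.4}$$
Its *size* is the sum of the entries of $(I-P)^{-1}$.

The stages $Y_i\in C$ exist and are unique, because a power of the mapping that defines them is a contraction of $C^J$. Every explicit rule that uses $T$ finitely many times (at least once), together with convex combinations, is a scheme. One step of (1.1) is the scheme $J=1$, $P=\lambda t_n$, $\pi=t_n$.

**Definition 2.** Run the Markov chain on $\{1,\dots,J\}$ with initial law $\pi$ and transition matrix $P$, killing it with the missing probability. Let $N\ge0$ be its total number of visits to $\{1,\dots,J\}$. The *mean*, *variance* and *dispersion* of the scheme are
$$m=\mathbb EN,\qquad\sigma^2=\operatorname{Var}N,\qquad\kappa=\sigma^2/m .$$
The scheme is *aperiodic* if the differences of the possible values of $N$ generate $\mathbb Z$. This implies $\kappa>0$.

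Stages that are never visited do not affect $\Phi$, and we discard them. The following schemes are aperiodic for $s,t\in(0,1)$.

| Scheme | $m$ | $\kappa$ |
|---|---|---|
| $(1-t)x+tTx$ | $t$ | $1-t$ |
| One step of (1.1) | $\frac t{1-\lambda t}$ | $1+(2\lambda-1)m$ |
| $(1-t)x+tT((1-s)x+sTx)$, Ishikawa [11] | $t(1+s)$ | $\frac{1+3s}{1+s}-t(1+s)$ |
| $(1-t)Tx+tT((1-s)x+sTx)$, see [1] | $1+st$ | $\frac{st(1-st)}{1+st}$ |
| $T((1-t)x+tTx)$ | $1+t$ | $\frac{t(1-t)}{1+t}$ |

For $\kappa>0$, let $u_\kappa$ be the solution (see Lemma 2) of
$$u'=Ty-y,\qquad u=y+\frac{\kappa-1}2\,(y-Ty),\qquad u(0)=x_0.\tag{1.5}$$

**Theorem 4.** *Let $\kappa>0$ and $L\ge1$. Let $x_{n+1}=\Phi_nx_n$, where $\Phi_n$ is given by a scheme of size at most $L$, mean $m_n$ and variance $\sigma_n^2\ge m_n/L$. Put $\tau_n=\sum_{k<n}m_k$ and $V_n=\sum_{k<n}\sigma_k^2$. Then, for every $n$,*
$$\|x_n-u_\kappa(\tau_n)\|\le c\,r\,\Big(1+\max_{j\le n}|V_j-\kappa\tau_j|\Big)^{1/2},\tag{1.6}$$
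*where $c$ depends only on $\kappa$ and $L$. In particular, every scheme with mean $m$ and dispersion $\kappa>0$ satisfies*
$$\sup_n\|\Phi^nx_0-u_\kappa(nm)\|\le c\,r,\tag{1.7}$$
*where $c$ depends only on the scheme.*

No smoothness, compactness or fixed point is assumed. The third main result draws the consequences for the selection of the limit.

**Theorem 5.** *Consider two schemes with means $m,\tilde m$ and positive dispersions $\kappa,\tilde\kappa$. Put $x_n=\Phi^nx_0$, $\tilde x_n=\tilde\Phi^nx_0$ and $\Delta=|\kappa-\tilde\kappa|/(\kappa+\tilde\kappa)$. Constants $c$ depend only on the two schemes.*

(a) *An estimate $\|x_n-\tilde x_j\|\le c\,r\,(1+|nm-j\tilde m|)$, valid for all $\mathcal H,C,T,x_0,n,j$, holds if and only if $\kappa=\tilde\kappa$.*

(b) *Let both schemes be aperiodic. Under (H3), the two sequences converge weakly to fixed points $x_\infty,\tilde x_\infty$, and*
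$$\|x_\infty-\tilde x_\infty\|\le c\,r+\sqrt5\,\Delta\operatorname{dist}(x_0,\mathrm{Fix}(T)).$$
*On the other hand, there are nonexpansive mappings of $\mathbb R^3$ and points $x_0$ with $\operatorname{dist}(x_0,\mathrm{Fix}(T))=1$, with $r$ arbitrarily small, and with $\|x_\infty-\tilde x_\infty\|\ge\Delta/6$.*

(c) *Let both schemes be aperiodic and assume (H3). If one iteration converges strongly for every $x_0\in C$, so does the other.*

**Remark 1.** The family (1.1) is universal. It realizes every dispersion $\kappa>0$: take $\lambda=0$, $t=1-\kappa$ if $\kappa<1$; take $\lambda=\frac12$ if $\kappa=1$; and take $\lambda=1$, $t=1-1/\kappa$ if $\kappa>1$. Hence every scheme of positive variance follows one of these processes for all time, up to $cr$. For example, the $n$-th Ishikawa iterate with $s=t=\frac12$ lies within an absolute constant times $r$ of the $9n$-th Krasnoselskii–Mann iterate with $t=\frac1{12}$.

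**Remark 2.** For linear $T$ one has $\Phi=\mathbb E[T^N]$, and the "if" part of Theorem 5(a) follows from Esseen's mean central limit theorem [8]. For nonlinear $T$ this representation fails, and two schemes with the same law of $N$ may define different mappings. Sums of Bernoulli variables and their variance also govern the residual bound of Cominetti, Soto and Vaisman [7].

**Remark 3.** Strong convergence can fail [9]. Rhoades and Şoltuz [20] conjectured that the Mann and Ishikawa iterations converge for the same mappings. Theorem 5(c) establishes this for nonexpansive mappings in Hilbert spaces, for constant parameters in $(0,1)$, and for convergence from every initial point. The restarting argument used for (c) is that of Passty [18] and Güler [10].

Sections 2, 3 and 4 contain the proofs of Theorems 3, 4 and 5. Section 5 returns to the least squares setting of [15].

## 2 Proof of the first main result

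On $\mathcal H\times\mathcal H$ we use the quadratic form
$$\gamma(y,a)=\|y\|^2-\|y-a\|^2=2\big\langle a,\,y-\tfrac12a\big\rangle .$$
Condition (H2) reads
$$\gamma(y-\tilde y,Ay-A\tilde y)\ge0\qquad\text{for all }y,\tilde y\in\mathcal H.\tag{2.1}$$
We also need a standard fact.

**Lemma 1** ([3, Lemma 2.39 and Corollary 4.18]). *Assume (H3) and let $\{x_n\}\subset C$. If $\|x_n-q\|$ is nonincreasing for every $q\in\mathrm{Fix}(T)$ and $Ax_n\to0$, then $\{x_n\}$ converges weakly to a fixed point.*

*Proof of Theorem 3.* As in [17, 21], we differentiate the squared distance between the interpolants. Put $y_n=(1-\lambda)x_n+\lambda x_{n+1}$, $k_n=Ay_n$ and $\alpha_n=(1-\lambda)m_n$. Then $\alpha_n\le\min\{1,m_n\}$, and (1.1) becomes
$$y_n=x_n-\lambda m_nk_n,\qquad x_{n+1}=x_n-m_nk_n=y_n-\alpha_nk_n.$$
As in [15], the residuals are nonincreasing. Indeed,
$$\|Ax_{n+1}\|\le\|x_{n+1}-Ty_n\|+\|y_n-x_{n+1}\|=\|k_n\|,$$
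$$(1+\lambda m_n)\|k_n\|=\|x_n-Ty_n\|\le\|Ax_n\|+\lambda m_n\|k_n\|.$$
Thus, if $k(\tau)=k_n$ on $[\tau_n,\tau_{n+1})$, the function $\|k\|^2$ is nonincreasing with values in $[0,r^2]$.

On $(\tau_n,\tau_{n+1})$ we have $x'=-k$ and
$$\tfrac12V'(\tau)=\tfrac12-\alpha_n+\tau_{n+1}-\tau,\qquad y_n-\tfrac12k_n=x(\tau)-\tfrac12V'(\tau)k_n.\tag{2.2}$$
Inserting this and its counterpart for the second process into (2.1) gives, almost everywhere,
$$\begin{aligned}\frac d{d\tau}\|x-\tilde x\|^2&\le-\langle k-\tilde k,\,V'k-\tilde V'\tilde k\rangle\\&=-\frac{V'+\tilde V'}2\|k-\tilde k\|^2+\frac{V'-\tilde V'}2\big(\|\tilde k\|^2-\|k\|^2\big).\end{aligned}\tag{2.3}$$

The coefficient $V'+\tilde V'$ may be negative, but only its mean over each cell $[\tau_n,\tau_{n+1}]\cap[\tilde\tau_j,\tilde\tau_{j+1}]$ matters, because $k-\tilde k$ is constant inside the cell. By (2.2), the mean of $\frac12(V'+\tilde V')$ over such a cell is
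$$1-\alpha_n-\tilde\alpha_j+\max\{\tau_{n+1},\tilde\tau_{j+1}\}-\max\{\tau_n,\tilde\tau_j\}.$$
If $\tau_n\ge\tilde\tau_j$, this is at least $(1-\tilde\alpha_j)+(m_n-\alpha_n)\ge0$. The other case is symmetric. Since $[0,\tau_n]$ is a union of cells, we obtain, with $D=V-\tilde V$,
$$\|x_n-\tilde x(\tau_n)\|^2\le\frac12\int_0^{\tau_n}D'\,\big(\|\tilde k\|^2-\|k\|^2\big)\,d\tau.$$
As $D(0)=0$, the second mean value theorem gives
$$r^2\min_{[0,\tau_n]}D\le\int_0^{\tau_n}D'f\,d\tau\le r^2\max_{[0,\tau_n]}D$$
for every nonincreasing $f$ with values in $[0,r^2]$. This proves (1.2).

Now take $\tilde\lambda=0$ and $\tilde t_n\equiv h\to0$. The Euler polygons $\tilde x$ converge to $u_1$, and $\tilde V(\tau)\to\tau$, both locally uniformly. This gives the version for $u_1$.

If $\lambda=\frac12$, then $\kappa_n=1$ and $m_n\le2$, so that
$$0\le V(\tau)-\tau\le\tfrac14\sup_km_k^2\le1,$$
and (1.3) follows. For $q\in\mathrm{Fix}(T)$, relations (2.1) and (2.2) give $\frac d{d\tau}\|x-q\|^2\le-V'\|k\|^2$. Hence
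$$\|x_{n+1}-q\|^2\le\|x_n-q\|^2-m_n\|k_n\|^2.$$
Since $\sum m_n=\infty$ and $\|k_n\|$ is nonincreasing, $k_n\to0$, and Lemma 1 applies. For two midpoint processes, (1.2) gives $\|x_n-\tilde x(\tau_n)\|\le r$. This bound passes to the weak limits by weak lower semicontinuity of the norm. ∎

## 3 Proof of the second main result

Since $T$ is not differentiable, we cannot expand a scheme in a Taylor series. We expand a smoothing kernel instead, and we compare each stage with its own average of the flow.

Comparison through a kernel in the time difference is in the spirit of Kuznetsov [13]. Identity (3.9) below is the transportation formula of [4], and (3.8) is a variant of the algebraic stability computation for Runge–Kutta methods [5].

In this section $\beta=(\kappa-1)/2$. The constants $c$, and those implied by $O(\cdot)$, depend only on $\kappa$ and $L$.

**Lemma 2.** *System (1.5) has a unique solution $(u,y)$ on $[0,\infty)$. Put $a=Ay$, and extend $u,y,a$ to negative times by their values at $0$. Let*
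$$g(s,s')=\gamma\big(y(s)-y(s'),a(s)-a(s')\big)\ge0.$$
*Then $\|a\|\le cr$, the function $u$ is $cr$-Lipschitz, the function $a$ is Lipschitz, and*
$$\int_{\mathbb R}\|a'\|^2ds\le cr^2,\qquad\int_{\mathbb R}g(s+h,s)\,ds\le ch^2r^2\quad(h\in\mathbb R).$$

*Proof.* Since $|\beta|<1+\beta$, the equation $y=(u+\beta Ty)/(1+\beta)$ has a unique solution for every $u\in\mathcal H$. For two triples with $a=Ay$ and $u=y+\beta a$,
$$2\langle a-\tilde a,u-\tilde u\rangle=\gamma(y-\tilde y,a-\tilde a)+\kappa\|a-\tilde a\|^2.\tag{3.1}$$
By (2.1), the mapping $u\mapsto a$ is $(2/\kappa)$-Lipschitz, so $u'=-a$ has a unique global solution. This mapping sends $x_0+\beta Ax_0$ to $Ax_0$, whence $\|a(0)\|\le(1+2|\beta|/\kappa)r$.

Applying (3.1) to difference quotients gives $(\|a\|^2)'\le-\kappa\|a'\|^2$ almost everywhere. This yields all the claims except the last.

For the last one we may take $h>0$. By (3.1),
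$$g(s+h,s)\le2\langle a(s+h)-a(s),\,u(s+h)-u(s)\rangle.$$
The right-hand side vanishes for $s\le-h$, is at most $4h\|a(0)\|^2$ on $[-h,0]$, and equals $-\frac d{ds}\|u(s+h)-u(s)\|^2$ for $s>0$. Its integral is therefore at most $5h^2\|a(0)\|^2$. ∎

For a scheme, put $G=(I-P)^{-1}$, $Q=(q_{il})=G-I$ and $b=\pi G$, and let $\mathbf 1$ be the column of ones. Define
$$M_{il}=\delta_{il}b_i+b_iq_{il}+b_lq_{li}-b_ib_l,\qquad w_i=\frac1{b_i}\sum_lM_{il},$$
where $\delta_{il}$ is the Kronecker symbol.

**Lemma 3.** *For a scheme of size at most $L$, the following hold.*

(a) *We have $b_i>0$, $b\mathbf 1=m\le L$, $bw=\sigma^2$ and $|w_i|\le2L$. The matrix $M$ is positive semidefinite.*

(b) *With $k_i=AY_i$, we have $Y_i=x-\sum_lq_{il}k_l$, $\Phi x=x-\sum_ib_ik_i$ and $\|k_i\|\le2L\|Ax\|$.*

*Proof.* (a) Let $N_i$ be the number of visits of the chain to $i$. Then $\mathbb EN_i=b_i$ and $\mathbb EN_iN_l=\delta_{il}b_i+b_iq_{il}+b_lq_{li}$. So $M$ is the covariance matrix of $(N_i)$, and the sum of its entries is $\sigma^2$. Also $m=\pi G\mathbf 1\le L$.

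If $h_l$ is the probability of visiting $l$, the Markov property gives $b_l=h_lG_{ll}$ and $b_i\ge h_lq_{li}$. Hence $\sum_lb_lq_{li}\le Lb_i$. Thus
$$w_i=(G\mathbf 1)_i+b_i^{-1}\sum_lb_lq_{li}-m\in[-L,2L].$$

(b) Substituting $TY_l=Y_l-k_l$ in (1.4) gives the two formulas. The inequalities $\|Y_i-x\|\le\sum_lp_{il}(\|Y_l-x\|+\|Ax\|)$ give $\|Y_i-x\|\le(Q\mathbf 1)_i\|Ax\|\le(L-1)\|Ax\|$. The bound on $k_i$ follows because $A$ is $2$-Lipschitz. ∎

**Lemma 4.** *There is an even, positive, smooth probability density $\rho$ on $\mathbb R$, bounded by a multiple of $(1+s^2)^{-2}$, such that $|\rho^{(k)}|\le\rho$ for all $k$.*

*Proof.* Let $\chi\ge0$ be a nonzero even Schwartz function with compactly supported Fourier transform, and put $f=\chi*(1+s^2)^{-2}$. The inequality $1+s^2\le2(1+s'^2)(1+(s-s')^2)$ shows that $f$ lies between two positive multiples of $(1+s^2)^{-2}$.

Choose a Schwartz function $\varphi$ with $\hat\varphi=1$ on the support of $\hat\chi$. Then $f^{(k)}=\varphi'*f^{(k-1)}$, and the same inequality gives $|\varphi'|*f\le Bf$ for some $B>0$. By induction $|f^{(k)}|\le B^kf$. It remains to normalize $f(\cdot/B)$. ∎

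For $\ell>0$, put $\rho_\ell=\ell^{-1}\rho(\cdot/\ell)$. Let $F(\zeta)=\sum F_k\zeta^k$ have real coefficients and be holomorphic near the disc $|\zeta|\le2/\ell$, and let $\|F\|$ be its maximum modulus on that disc. We define the kernel
$$K_F=\sum_{k\ge0}F_k\,\rho_\ell^{(k)}.$$
Since $|F_k|\le\|F\|(\ell/2)^k$ and $|\rho_\ell^{(k)}|\le\ell^{-k}\rho_\ell$, the series can be integrated and differentiated term by term. With Taylor's formula, this gives
$$|K_F|\le2\|F\|\rho_\ell,\qquad\int K_F=F(0),\qquad K_{\zeta F}=K_F',\qquad K_{e^{m\zeta}F}=K_F(\cdot+m).\tag{3.2}$$
In particular,
$$F(0)=1\text{ and }\|F-1\|\le\tfrac12\ \Longrightarrow\ K_F\text{ is a probability density and }K_F\le2\rho_\ell.\tag{3.3}$$

*Proof of Theorem 4.* Fix $n$, and put
$$D_j=V_j-\kappa\tau_j,\qquad\ell=\Lambda\Big(1+\max_{j\le n}|D_j|\Big)^{1/2},\qquad E_j(\zeta)=e^{D_j\zeta^2/2}.$$
The constant $\Lambda\ge L$ will be chosen in Step 1, depending only on $\kappa$ and $L$. We compare $x_j$ with
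$$z_j=(K_{E_j}*u)(\tau_j),\qquad0\le j\le n.$$
In Steps 1–3 we fix $j<n$, and $m,\sigma^2,b,Q,M,w$ refer to the $j$-th scheme.

**Step 1: the kernels.** Let $d=D_{j+1}-D_j=\sigma^2-\kappa m$. By Lemma 3, $d=O(m)$. Put $R(\zeta)=(I-\zeta(Q-\beta I))^{-1}$. For $|\zeta|$ below a constant depending only on $\kappa$ and $L$,
$$\begin{aligned}\frac{e^{m\zeta+d\zeta^2/2}-1}{\zeta}&=m+\frac{m^2+d}2\,\zeta+O(m|\zeta|^2),\\bR(\zeta)\mathbf 1&=m+(bQ\mathbf 1-\beta m)\zeta+O(m|\zeta|^2),\\bR(\zeta)w&=\sigma^2+O(m|\zeta|).\end{aligned}$$
Because $\sigma^2=m+2bQ\mathbf 1-m^2$, the first two expansions have the same linear term. Because $\sigma^2\ge m/L$, it follows that
$$\eta(\zeta)=\frac{\zeta^{-1}\big(e^{m\zeta+d\zeta^2/2}-1\big)-bR(\zeta)\mathbf 1}{\zeta^2\,bR(\zeta)w}$$
is holomorphic and $O(1)$ on a disc whose radius depends only on $\kappa$ and $L$. The vector $\psi=E_jR\,(\mathbf 1+\zeta^2\eta w)$ satisfies exactly
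$$(1+\beta\zeta)\psi-\zeta Q\psi=E_j(\mathbf 1+\zeta^2\eta w),\qquad E_j+\zeta\,b\psi=e^{m\zeta}E_{j+1}.\tag{3.4}$$

On $|\zeta|\le2/\ell$ we have $|\zeta|\le2/\Lambda$ and $|D_j\zeta^2|\le4/\Lambda^2$. We fix $\Lambda$ so large that (3.3) applies to $E_0,\dots,E_n$ and to all components $\psi_i$ at every step. By Lemma 2, we then have
$$\|z_j-u(\tau_j)\|\le c\ell r\qquad(0\le j\le n).\tag{3.5}$$

**Step 2: the averaged flow nearly solves the scheme.** Write $[F]f=(K_F*f)(\tau_j)$, and put
$$Z_i=[\psi_i]y,\qquad W_i=[\psi_i]a,\qquad v=-[E_j\eta]a',\qquad\theta_j=\int_{-\infty}^0\rho_\ell(\tau_j-s)\,ds.$$
On $\mathbb R$ we have $y=u-\beta a$ and, almost everywhere, $u'=-a+a(0)1_{(-\infty,0)}$. Hence (3.2) gives
$$[\zeta F]u=-[F]a+O(\|F\|r\theta_j),\qquad[\zeta F]a=[F]a'.$$
Moreover $[e^{m\zeta}E_{j+1}]u=z_{j+1}$. Applying both identities (3.4) to $u$, we find
$$Z_i=z_j-\sum_lq_{il}W_l+w_iv+f_i,\qquad z_{j+1}=z_j-\sum_ib_iW_i+f_0,\tag{3.6}$$
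with $\|f_i\|\le cr\theta_j$ for $i\ge1$ and $\|f_0\|\le cmr\theta_j$. By (3.2) and Jensen's inequality,
$$\|v\|^2\le c\,\omega_j,\qquad\omega_j:=\int\rho_\ell(\tau_j-s)\|a'(s)\|^2ds.\tag{3.7}$$

**Step 3: one step of the error.** Let $Y_i$ be the stages computed from $x_j$. Put $k_i=AY_i$, $\xi_i=k_i-W_i$ and $e_j=x_j-z_j$. By Lemma 3(b) and (3.6),
$$e_{j+1}+f_0=e_j-\sum_ib_i\xi_i,\qquad e_j=Y_i-Z_i+\sum_lq_{il}\xi_l+w_iv+f_i .$$
We square the first identity and insert the second into each product $\langle\xi_i,e_j\rangle$. The definitions of $M$ and $w$ give
$$\begin{aligned}\|e_{j+1}+f_0\|^2={}&\|e_j\|^2-\sum_ib_i\,\gamma(Y_i-Z_i,\xi_i)-\sum_{i,l}M_{il}\langle\xi_i+v,\xi_l+v\rangle\\&+\sigma^2\|v\|^2-2\sum_ib_i\langle\xi_i,f_i\rangle.\end{aligned}\tag{3.8}$$
The double sum is nonnegative by Lemma 3(a). Completing this square is the reason for placing the defect $v$ along the vector $w$.

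Let $\mu_i$ be the probability measure with density $K_{\psi_i}(\tau_j-\cdot)$. The pair $(Z_i,W_i)$ is the $\mu_i$-mean of $(y,a)$. Since $\gamma$ is a quadratic form,
$$\int\gamma\big(Y_i-y(s),k_i-a(s)\big)\,d\mu_i(s)=\gamma(Y_i-Z_i,\xi_i)+\frac12\iint g\,d\mu_i\,d\mu_i.\tag{3.9}$$
The left-hand side is nonnegative by (2.1). Using $g\ge0$ and (3.3), we get
$$-\gamma(Y_i-Z_i,\xi_i)\le2\varepsilon_j,\qquad\varepsilon_j:=\iint g(s,s')\rho_\ell(\tau_j-s)\rho_\ell(\tau_j-s')\,ds\,ds'.$$

Let $\mathcal E=\max_{j\le n}\|e_j\|$. By (3.5),
$$\|Ax_j\|\le\|a(\tau_j)\|+2\|x_j-y(\tau_j)\|\le c(\mathcal E+\ell r).$$
As $\|W_i\|\le cr$, Lemma 3(b) gives $\|\xi_i\|\le c(\mathcal E+\ell r)$. We also have $\sigma^2\le2Lm$ and $\|e_{j+1}\|^2\le\|e_{j+1}+f_0\|^2+2\mathcal E\|f_0\|$. Thus (3.7) and (3.8) yield
$$\|e_{j+1}\|^2\le\|e_j\|^2+c\,m_j\big(\varepsilon_j+\omega_j+r\theta_j(\mathcal E+\ell r)\big).\tag{3.10}$$

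**Step 4: summation.** Since $|\rho_\ell'|\le\rho_\ell/\ell$ and $m_j\le\ell$, we have $\rho_\ell(\tau_j-s)\le3\rho_\ell(\tau-s)$ for $\tau\in[\tau_j,\tau_{j+1}]$. Sums with weights $m_j$ are therefore dominated by integrals in $\tau$. By Fubini's theorem and Lemma 2,
$$\sum_jm_j\omega_j\le3\int\|a'\|^2ds\le cr^2,\qquad\sum_jm_j\theta_j\le3\int_0^\infty s\rho_\ell(s)\,ds\le c\ell,$$
$$\sum_jm_j\varepsilon_j\le9\int(\rho_\ell*\rho_\ell)(h)\int g(s+h,s)\,ds\,dh\le c\ell^2r^2.$$
By (3.5), $\|e_0\|\le c\ell r$. Summing (3.10) gives $\mathcal E^2\le c\ell^2r^2+c\ell r\mathcal E$, so $\mathcal E\le c\ell r$. Together with (3.5), this proves (1.6).

For a single scheme of dispersion $\kappa$, all the $D_j$ vanish, and (1.7) follows. ∎

## 4 Proof of the third main result

We write $u=u_\kappa$ and $\tilde u=u_{\tilde\kappa}$. By (1.7) and Lemma 2,
$$\Big|\,\|x_n-\tilde x_j\|-\|u(j\tilde m)-\tilde u(j\tilde m)\|\,\Big|\le c\,r\,(1+|nm-j\tilde m|).\tag{4.1}$$
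The next two lemmas compare the flows.

**Lemma 5.** *For $q\in\mathrm{Fix}(T)$ and $\tau\ge0$,*
$$\|u(\tau)-\tilde u(\tau)\|^2\le\frac{\Delta^2}{1-\Delta^2}\Big(\|x_0-q\|^2-\|\tilde u(\tau)-q\|^2\Big).\tag{4.2}$$
*Moreover, $\|u(\tau)-\tilde u(\tau)\|\le\sqrt5\,\Delta\,\|x_0-q\|$.*

*Proof.* We have $y-\frac12a=u-\frac\kappa2a$, and similarly for the second flow. Hence (2.1) gives
$$\frac d{d\tau}\|u-\tilde u\|^2\le-\kappa\|a-\tilde a\|^2-(\kappa-\tilde\kappa)\langle a-\tilde a,\tilde a\rangle\le\frac{(\kappa-\tilde\kappa)^2}{4\kappa}\|\tilde a\|^2 .$$
It also gives $\frac d{d\tau}\|\tilde u-q\|^2\le-\tilde\kappa\|\tilde a\|^2$. Integration yields (4.2).

Both flows stay within $\|x_0-q\|$ of $q$. The second claim then follows from $\min\{2,\Delta/\sqrt{1-\Delta^2}\}\le\sqrt5\,\Delta$. ∎

**Lemma 6.** *Let $S=\kappa+\tilde\kappa$. For small $\varepsilon>0$, define on $\mathbb C\times\mathbb R=\mathbb R^3$*
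$$T(z,s)=\Big(\sqrt{1-S\varepsilon^2}\,e^{i\varepsilon}z,\ \sqrt{s^2+S\varepsilon^2|z|^2}\Big),\qquad x_0=(1,0).$$
*Then $T$ is nonexpansive, $\operatorname{dist}(x_0,\mathrm{Fix}(T))=1$ and $r=O(\varepsilon)$. Both flows converge, and*
$$\lim_{\varepsilon\to0}\|u(\infty)-\tilde u(\infty)\|\ge\frac{\Delta}{4\sqrt2}.$$

*Proof.* The mapping $T$ is the linear isometry
$$(z,s)\mapsto\big(\sqrt{1-S\varepsilon^2}\,e^{i\varepsilon}z,\ (\sqrt S\,\varepsilon z,s)\big)$$
followed by taking the norm of the second entry. So $T$ is nonexpansive and preserves norms. Clearly $\mathrm{Fix}(T)=\{0\}\times[0,\infty)$ and $r=O(\varepsilon)$.

As $\gamma(y,Ay)=0$, identity (3.1) with $\tilde y=0$ gives $(\|u\|^2)'=-\kappa\|a\|^2$. Write $a=(a_1,a_2)$ and $\nu=1-\sqrt{1-S\varepsilon^2}\,e^{i\varepsilon}$. The first component of (1.5) is linear, and its solution is $e^{-\omega\tau}$, where
$$\omega=\frac\nu{1+\beta\nu}=-i\varepsilon+\frac{S+\kappa}2\,\varepsilon^2+O(\varepsilon^3).$$
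This component tends to $0$ as $\tau\to\infty$, and
$$\int_0^\infty|a_1|^2d\tau=\frac{|\omega|^2}{2\operatorname{Re}\omega}\longrightarrow\frac1{S+\kappa}\qquad(\varepsilon\to0).$$

Since $a_2\le0$, the second component of $u$ is nondecreasing. It starts at $0$ and is bounded by $1$, so it converges and $\int_0^\infty|a_2|\,d\tau\le1$. As $\|a\|\le cr$, we get $\int_0^\infty a_2^2\,d\tau=O(\varepsilon)$.

Consequently $\|u(\infty)\|^2\to1-\kappa/(S+\kappa)$, that is,
$$u(\infty)\longrightarrow\big(0,(1+\kappa/S)^{-1/2}\big)\qquad(\varepsilon\to0).$$
The same holds for $\tilde u$ with $\tilde\kappa$. Finally, $|\kappa/S-\tilde\kappa/S|=\Delta$, and the derivative of $s\mapsto(1+s)^{-1/2}$ has modulus at least $1/(4\sqrt2)$ on $[0,1]$. ∎

**Lemma 7.** *Assume (H3). For an aperiodic scheme, $\|x_n-q\|$ is nonincreasing for every $q\in\mathrm{Fix}(T)$, and $Ax_n\to0$.*

*Proof.* Let $Y_{n,i}$ be the stages at step $n$. The vector $h$ with entries $\|Y_{n,i}-q\|-\|x_n-q\|$ satisfies $h\le Ph$, hence $h\le0$. Thus every point occurring in (1.4) is within $\|x_n-q\|$ of $q$, and $\|x_n-q\|$ decreases to some $d\ge0$.

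For a convex combination $\bar z=\sum\alpha_lz_l$, we have
$$\sum_l\alpha_l\|z_l-\bar z\|^2=\sum_l\alpha_l\|z_l-q\|^2-\|\bar z-q\|^2.$$
Apply this to $\bar z=x_{n+1}$. Every point entering $x_{n+1}$ with positive weight is then at distance $o(1)$ from $x_{n+1}$. If $TY_{n,i}$ is such a point, then $\|Y_{n,i}-q\|\to d$, and the argument can be repeated with $\bar z=Y_{n,i}$.

Following a path of the chain until it is killed, we obtain $x_{n+1}-T^lx_n\to0$ for every possible value $l$ of $N$. By (H2), it follows that $x_{n+j}-T^lx_n\to0$ whenever $l$ is a sum of $j$ possible values. By aperiodicity, there are $j$ and $l$ such that both $l$ and $l+1$ are such sums. Hence $Ax_{n+j}\to0$. ∎

*Proof of Theorem 5.* Put $n_j=\lfloor j\tilde m/m\rfloor$.

(a) If $\kappa=\tilde\kappa$, then $u=\tilde u$ and (4.1) is the required estimate. Conversely, that estimate and (4.1) with $n=n_j$ give $\|u(j\tilde m)-\tilde u(j\tilde m)\|\le cr$ for all $j$. Lemma 6 then forces $\Delta=0$.

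(b) Weak convergence follows from Lemmas 7 and 1. For the upper bound, use (4.1) with $n=n_j$ and Lemma 5, let $j\to\infty$, and minimize over $q$. For the lower bound, use (4.1), Lemma 6 and $4\sqrt2<6$.

(c) Suppose that $\Phi^nx$ converges strongly for every $x\in C$. Fix $q\in\mathrm{Fix}(T)$. By Lemma 7, $r_i=\|A\tilde x_i\|\to0$, and $\|\tilde x_i-q\|$ decreases to some $d$.

Restart both iterations and both flows at $\tilde x_i$. By (1.7), the restarted flow $\tilde u$ satisfies $\|\tilde u(j\tilde m)-q\|\ge d-cr_i$ for all $j$. Hence (4.1) and (4.2) give
$$\epsilon_i:=\sup_j\|\tilde x_{i+j}-\Phi^{n_j}\tilde x_i\|\le cr_i+c\Big(\|\tilde x_i-q\|^2-(d-cr_i)_+^2\Big)^{1/2}\longrightarrow0 .$$
For each $i$, the sequence $\{\Phi^{n_j}\tilde x_i\}_j$ converges strongly. Therefore $\limsup_{j,l\to\infty}\|\tilde x_j-\tilde x_l\|\le2\epsilon_i$ for every $i$, and $\{\tilde x_j\}$ is a Cauchy sequence. ∎

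## 5 Application to a nonnegative least square problem

Consider the minimization of $\frac12(\xi_1+\xi_2-1)^2$ over $C=\mathbb R^2_+$. The projected gradient mapping of [15, Proposition 1], with step $1$, is
$$T(\xi_1,\xi_2)=\big((1-\xi_2)_+,\,(1-\xi_1)_+\big).$$
It is nonexpansive, and its fixed points form the segment $\xi_1+\xi_2=1$ in $C$.

**Proposition 1.** *Apply (1.1) to this mapping with $x_0=(3,2)$ and $t_n\equiv t$.*

(a) *If $0\le\lambda\le\frac12$ and $\frac23\le t<1$, the limit is $(1-\frac t2,\frac t2)$.*

(b) *If $\lambda=1$ and $t=\frac34$, the limit is $(\frac{13}{16},\frac3{16})$.*

*Proof.* The mapping $T$ leaves invariant each segment $\{\xi\in[0,1]^2:\xi_1-\xi_2=s\}$. Once an iterate lies on such a segment, the process stays there. By Theorem 1, it then converges to $(\frac{1+s}2,\frac{1-s}2)$.

(a) Both coordinates of $(1-\lambda t)x_0$ are at least $1$, so $T$ vanishes at this point. Hence $x_1=(1-t)x_0$ solves (1.1). It lies in $[0,1]^2$, with $s=1-t$.

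(b) Substitution in (1.1) shows that $x_1=(\frac98,\frac12)$ and $x_2=(\frac67,\frac{13}{56})$. The point $x_2$ lies in $[0,1]^2$, with $s=\frac58$. ∎

Thus the limit depends both on $t$ and on $\lambda$, even in the class of problems tested in [15]. Since every midpoint rule has dispersion $1$, part (a) also shows that the term $cr$ in Theorem 5(b) cannot be omitted.

## 6 Conclusion

The limit of the process (1.1) is not determined by the initial point alone. For constant parameters with $t<1$, and more generally for every aperiodic scheme, it is determined by the initial point and the dispersion $\kappa$, up to a multiple of the initial residual. The dispersion cannot be dropped from this statement.

Within the family (1.1), $\lambda=\frac12$ is the only value for which $\kappa$ does not depend on $t$. Hence the midpoint rule is the only member whose limit is independent of the steps up to a fixed multiple of $r$, for all nonexpansive mappings with a fixed point.

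For variable coefficients, Theorem 3 compares arbitrary variance profiles within (1.1), whereas Theorem 4 compares general schemes only with the linear profiles $\kappa\tau$. We leave open whether an inequality like (1.2) holds for two arbitrary sequences of schemes of bounded size.
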